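# Muon's Learning Rate Has a Critical Exponent: How Far It Can Exceed the Average Singular Value

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon moves along the polar factor of the gradient. Nguyen et al. (2026) showed that this step lowers a $\beta$-smooth loss when the learning rate is below $2/\beta$ times the *average* singular value of the gradient. Convergence, however, does not require descent at every step. Can the average be replaced by a larger power mean, of order $p>1$, with a constant independent of the matrix size? Under smoothness and the Polyak–Łojasiewicz condition, we show that it cannot. For strongly convex losses of condition number $\kappa$ it can, up to a critical exponent
$$p^*(\kappa)=1+\frac{1}{\log_2\kappa+O(\log\log\kappa)}.$$
The positive result lowers the known iteration bound for $m\times n$ matrices, $m\le n$, from $O(\kappa m\log\frac1\varepsilon)$ to $O(\kappa m^{1-\Omega(1/\log\kappa)}\log\frac1\varepsilon)$. The matching negative result is a multiscale construction on which Muon cycles or diverges exponentially. It constrains every learning rate computed from the gradient's singular values.

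## 1 Introduction

The largest learning rate that an optimizer tolerates often decides how quickly it can train a model. For gradient descent on $\beta$-smooth strongly convex losses, a single number settles the matter. Constant steps below $2/\beta$ always decrease the loss, and constant steps above it can diverge.

Muon (Jordan, 2024) replaces the singular values of its update by ones, so its safe learning rate depends on the gradient's spectrum $\sigma_1\ge\dots\ge\sigma_m$. Nguyen et al. (2026) identify its maximal stable learning rate as
$$\eta^{\max}=\frac2\beta\cdot\frac1m\sum_{i=1}^m\sigma_i. \tag{1}$$
As a condition for descent in one step, (1) is exact on the isotropic quadratic at full-rank points. It is also restrictive. When one singular value dominates, it is of order $\sigma_1/(\beta m)$, and this factor $m$ reappears in the convergence rate.

A larger step overshoots in the many small directions. That could be harmless, because the small directions might simply oscillate while the large ones converge. So *is the average singular value a limit of Muon, or a limit of one-step analysis?* We measure the answer on the scale of power means
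$$M_p=\Big(\frac1m\sum_{i=1}^m\sigma_i^p\Big)^{1/p}.$$
The case $p=1$ is (1). For a full-rank gradient, $p=2$ gives Muon the step length of gradient descent. We make three contributions.

1. **Larger stable learning rates.** On strongly convex losses, a dimension-free multiple of $M_p/\beta$ is stable for every $p<1+1/\log_2(32\kappa)$. Under only the smoothness and Polyak–Łojasiewicz (PL) assumptions of Nguyen et al., no $p>1$ has this property.

2. **A matching lower bound.** For large $\kappa$, stability fails once $p>1+1/(\log_2\kappa-O(\log\log\kappa))$. The two bounds agree in their leading constant. The example has full-rank gradients, and it extends to every momentum coefficient with a suitable initial buffer.

3. **Convergence rate.** The larger steps give an iteration count sublinear in $m$. Among stable rules that are monotone in the singular values, the best exponent of $m$ is $1-(1+o(1))/\log_2\kappa$.

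## 2 Related Work

**Learning rates for Muon.** Scaling the polar factor by the nuclear norm is steepest descent in the spectral norm (Carlson et al., 2015; Bernstein and Newhouse, 2024). Besides Nguyen et al. (2026), the closest work is Lau et al. (2025). They prove a contraction factor $1-1/(\kappa\operatorname{rank}G_t)$ under smoothness and PL, as well as a bound involving the gradient's condition number. The resulting worst-case count, $O(\kappa m\log\frac1\varepsilon)$, is the best we know of for the strongly convex class studied here.

Sharper results hold for special losses. On quadratics whose Hessian acts on one side of the matrix, Jawanpuria et al. (2026) find the threshold for nuclear-norm scaling, and Shulgin et al. (2026) analyze exact line search. Ma et al. (2026) obtain condition-free rates on two structured problems. Gonon et al. (2026) show that constant steps generically miss the minimizer and that one-step comparisons can mislead. Existing negative results also cover nonsmooth losses (Parshakova et al., 2026) and stochastic oracles (Zhang and Lin, 2026). Our main counterexample is smooth, strongly convex and noiseless. Borrowing another method's step length, as $p=2$ does, is called grafting (Agarwal et al., 2020).

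**Proof techniques.** We turn a trajectory into a loss with the interpolation theorem of Taylor et al. (2017). Using it to certify cycles, including rotationally symmetric ones, follows Goujaud et al. (2023a,b). Our addition is a hierarchy of such rotations whose contributions cancel across scales.

Our stability proof compares the loss with earlier losses, as in nonmonotone line search (Grippo et al., 1986). It integrates a convexity inequality against a fractional-derivative kernel, a device familiar from Córdoba and Córdoba (2003). The conclusion resembles the estimate of Meyers (1963) for elliptic equations, where bounded ellipticity gives a small gain in an integrability exponent.

## 3 Preliminaries

### 3.1 Muon Optimizer

Weights lie in $\mathbb R^{m\times n}$ with $m\le n$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\|\cdot\|_*$ for the nuclear norm. The $m$ ordered singular values of $G$ form the vector $\sigma(G)$, and $M_p(G)$ is their power mean. If $G=U\Sigma V^\top$ is a compact SVD, then $\operatorname{polar}(G)=UV^\top$.

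With $G_t=\nabla\mathcal L(W_t)$ and momentum $\mu\in[0,1)$, Muon iterates
$$B_t=\mu B_{t-1}+(1-\mu)G_t,\qquad O_t=\operatorname{polar}(B_t),\qquad W_{t+1}=W_t-\eta_tO_t. \tag{2}$$
As in the analysis of Nguyen et al., we take $\mu=0$, so that $B_t=G_t$. The only exception is Theorem 3, which allows any $\mu$.

### 3.2 Loss Classes

A loss is $\beta$-smooth if its gradient is $\beta$-Lipschitz. It is $\alpha$-PL if $\frac12\|\nabla\mathcal L\|^2\ge\alpha(\mathcal L-\mathcal L^*)$, where $\mathcal L^*$ is its minimum. The class $\mathcal F_{\alpha,\beta}$ consists of the $\beta$-smooth, $\alpha$-strongly convex losses, all of which are $\alpha$-PL. Throughout, $\kappa=\beta/\alpha$.

### 3.3 Stable Learning Rates

A *rule* is any nonnegative function $\phi$ of the $m$ singular values. We call it **$\kappa$-stable** if Muon with
$$\eta_t=\frac c\beta\,\phi(\sigma(G_t))$$
converges to the minimizer for all $c\in(0,1]$, $\beta>0$, $n\ge m$, $\mathcal L\in\mathcal F_{\beta/\kappa,\beta}$ and $W_0$. Thus every learning rate below the threshold must be safe. The **critical exponent** is
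$$p^*(\kappa)=\sup\{p\ge1:\ \text{there is } c>0 \text{ such that } cM_p \text{ is } \kappa\text{-stable for every } m\}.$$
The descent condition (1) gives $p^*(\kappa)\ge1$.

## 4 Theoretical Analysis

### 4.1 Analysis on Learning Rate

#### 4.1.1 Theoretical Analysis for PL Losses

Smoothness and PL alone leave no room above the average.

**Theorem 1.** *For every $m\ge5$, there is an $18$-smooth, $\frac14$-PL loss on $\mathbb R^{m\times m}$ and an initial point with the following property. Muon with $\eta_t=\eta=1/(m-1)$ has, for all $t$,*
$$\mathcal L(W_t)-\mathcal L^*=\tfrac12,\qquad \sigma(G_t)=(1,\eta,\dots,\eta).$$

With $\beta=18$, this step is less than six times (1). It equals $cM_p(G_t)/\beta$ for a constant $c\le18m^{1/p}/(m-1)$, which tends to zero whenever $p>1$. Appendix A.1 gives the loss.

#### 4.1.2 Theoretical Analysis for Strongly Convex Losses

Fix
$$1<p<1+\frac1{\log_2(32\kappa)},\qquad \delta=2-(32\kappa)^{p-1}\in(0,1). \tag{3}$$
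For large $m$, a step proportional to $M_p$ can exceed (1) and raise the loss. We therefore replace the descent lemma by a statement about the whole trajectory.

**Lemma 1.** *Let $\mathcal L\in\mathcal F_{\alpha,\beta}$ and $\gamma\ge0$. Suppose that for all $t<T$,*
$$0\le\eta_t\le\frac{\delta}{4\beta}M_p(G_t)\qquad\text{and}\qquad\gamma\le\frac\delta8\|G_t\|.$$
*Then*
$$\mathcal L(W_T)-\mathcal L^*+\gamma\sum_{t<T}\eta_t\le\frac54\big(\mathcal L(W_0)-\mathcal L^*\big).$$

**Theorem 2.** *Under (3), the rule $\frac\delta4M_p$ is $\kappa$-stable for every $m$.*

The proofs are in Appendices A.2 and A.3. Informally, measure time by accumulated learning rate and follow a singular direction of size $\sigma$ into the past. The convexity inequality gains a large term if this direction reversed within the last $\sigma/\beta$ units of time. It also gains one if the direction travelled uphill by more than $\sigma/\alpha$.

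Now weight the motion at lag $u$ by $u^{p-2}$. Up to a common factor, the recent downhill motion counts $(\sigma/\beta)^{p-1}$. Earlier uphill motion counts at most about $(\sigma/\alpha)^{p-1}-(\sigma/\beta)^{p-1}$. The downhill part wins roughly when $\kappa^{p-1}<2$.

#### 4.1.3 A Matching Lower Bound

For $\kappa\ge2^{64}$, define
$$\bar p=1+\frac1{\log_2\kappa-5\log_2\log_2\kappa-32}\in\left(1,\tfrac32\right].$$
We have not optimized the numerical constants.

**Theorem 3.** *Let $\kappa\ge2^{64}$ and $\mu\in[0,1)$. There are $C$ and $m_0$, depending only on $\kappa$ and $\mu$, such that the following holds for all $n\ge m\ge m_0$. There exist $\beta>0$, $\rho_0>1$ and a spectrum $\sigma_1\ge\dots\ge\sigma_m>0$ with*
$$\beta\le Cm^{-1/\bar p}\sigma_1. \tag{4}$$
*For each $\rho\in[1,\rho_0]$, there are a loss $\mathcal L\in\mathcal F_{\beta/\kappa,\beta}$ and an initial state $(W_0,B_{-1})$ for which Muon with $\eta_t=\rho^t$ has $\sigma(B_t)=\rho^t\sigma$ for all $t\ge0$. Moreover:*

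*(i) if $\rho=1$, the iterates form a nonconstant cycle;*

*(ii) if $\rho>1$, then $\mathcal L(W_t)=\rho^{2t}\mathcal L(W_0)\to\infty$.*

Along these trajectories, $\eta_t=cM_p(B_t)/\beta$ for a constant $c\le Cm^{1/p-1/\bar p}$. For $p>\bar p$, Muon therefore diverges at multiples of $M_p/\beta$ that tend to zero as $m$ grows. This includes the grafted rule $p=2$.

The construction, in Appendix A.4, works like a gear train. Each block of the matrix has a fast part that moves downhill. It also has a slow part that orthogonalization carries uphill, regaining about half of the loss shed by the fast part. The loss couples this slow part to the fast part of a slower block. Each stage multiplies the singular values by a factor $\Lambda=\kappa/\operatorname{polylog}\kappa$ and divides the number of blocks by about $2\Lambda$. The sum $\sum_i\sigma_i^p$ then grows from stage to stage roughly when $\Lambda^{p-1}>2$, which is the threshold found above.

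**Theorem 4.** *Let $\kappa\ge2^{64}$.*

*(i) Take $C$, $m\ge m_0$ and $\sigma$ from Theorem 3 with $\mu=0$. Every $\kappa$-stable rule satisfies $\phi(s\sigma)\le Cm^{-1/\bar p}s\sigma_1$ for all $s>0$.*

*(ii) The critical exponent satisfies*
$$\log_2\kappa-5\log_2\log_2\kappa-32\ \le\ \frac1{p^*(\kappa)-1}\ \le\ \log_2\kappa+5.$$

Part (i) assumes no continuity, homogeneity or monotonicity of $\phi$. The proof is in Appendix A.5.

### 4.2 Analysis on Convergence Rate

**Theorem 5.** *Assume (3), let $\mathcal L\in\mathcal F_{\alpha,\beta}$, and set $\eta_t=cM_p(G_t)/\beta$ with $0<c\le\delta/4$. Then*
$$\mathcal L(W_t)-\mathcal L^*\le\frac54\,2^{-\lfloor t/T_0\rfloor}\big(\mathcal L(W_0)-\mathcal L^*\big),\qquad T_0=\frac{10\,\kappa\,m^{1/p}}{c\,\delta}.$$

For example, $p=1+1/(2\log_2(32\kappa))$ and $c=1/7$ are admissible for every $\kappa\ge1$. They give
$$T_0\le120\,\kappa\,m^{1-1/(2\log_2\kappa+11)}.$$
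This keeps the linear dependence on $\kappa$ of Lau et al. (2025) and lowers the power of $m$. The proof is in Appendix A.3.

Call a rule *monotone* if it is nondecreasing in the entrywise order on spectra. Every unitarily invariant norm is monotone.

**Theorem 6.** *Let $\kappa\ge2^{64}$, let $C$ be as in Theorem 4, and let $m$ be sufficiently large. Let $\phi$ be monotone and $\kappa$-stable. On $\mathcal L(W)=\frac\beta2\|W\|^2$, from any rank-one $W_0$, Muon with $\eta_t=\phi(\sigma(G_t))/\beta$ satisfies*
$$\mathcal L(W_t)\ge\big(1-Cm^{-1/\bar p}\big)^{2t}\mathcal L(W_0).$$

The proof is in Appendix A.5. By Theorems 5 and 6, the infimum of the exponents of $m$ achievable by monotone stable rules is $1-(1+o(1))/\log_2\kappa$ as $\kappa\to\infty$.

## 5 Conclusion

Under smoothness and PL, the average singular value is the largest power mean that Muon can use with a dimension-free constant. Strong convexity permits a higher mean and gives a gain polynomial in the dimension. The available increase in the order of the mean is asymptotic to $1/\log_2\kappa$. Hence the choice of Nguyen et al. can be improved at every fixed condition number, while no single $p>1$ works for all of them. It remains open whether the $\log\log\kappa$ term is necessary and whether time-dependent schedules can achieve a smaller dimension exponent.

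## A Mathematical Proofs

### A.1 Proof of Theorem 1

Let $\eta=1/(m-1)\le\frac14$, $z=\eta\sum_{i=2}^mW_{ii}$ and $x=W_{11}-z$. Define
$$\mathcal L(W)=F(x,z)=\frac{x^2}2+\frac\eta\pi\sin^2\Big(\frac{\pi x}2\Big)\sin\Big(\frac{2\pi z}\eta\Big).$$
Its partial derivatives are
$$F_x=x+\frac\eta2\sin(\pi x)\sin\frac{2\pi z}\eta,\qquad F_z=2\sin^2\frac{\pi x}2\cos\frac{2\pi z}\eta.$$

**Smoothness.** We have $|F_{xx}|\le1+\pi\eta/2$, $|F_{xz}|\le\pi$ and $|F_{zz}|\le4\pi/\eta$. Also $\|\nabla x\|^2=1+\eta$ and $\|\nabla z\|^2=\eta$. The Hessian therefore has operator norm at most
$$(1+\pi\eta/2)(1+\eta)+2\pi\sqrt{\eta(1+\eta)}+4\pi<18.$$

**PL condition.** Since $|F-x^2/2|\le\pi\eta x^2/4$, we have $0\le F\le0.7x^2$ and $\mathcal L^*=0$. Moreover, $|\partial\mathcal L/\partial W_{11}|=|F_x|\ge0.6|x|$. Hence $\frac12\|\nabla\mathcal L\|^2\ge0.18x^2\ge\frac14\mathcal L$.

**Trajectory.** At $W_t=e_1e_1^\top-t\eta I$ we have $x=1$ and $z=-t\eta$. Thus $F=\frac12$, $F_x=1$ and $F_z=2$. The gradient is $\operatorname{diag}(1,\eta,\dots,\eta)$, whose polar factor is $I$. So Muon maps $W_t$ to $W_{t+1}$. ∎

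### A.2 Proof of Lemma 1

Write $\xi=p-1$, so that $0<\xi<\frac15$. We need one matrix inequality and one scalar inequality. The first uses the spectral-projection argument of Davis and Kahan (1970).

**Lemma 2.** *Let $G=\sum_i\sigma_i\mathbf u_i\mathbf v_i^\top$ be a compact SVD. For any $G'$ of the same shape,*
$$\sum_i\sigma_i^2\big(1-\mathbf u_i^\top\operatorname{polar}(G')\mathbf v_i\big)\le2\|G-G'\|^2.$$

*Proof.* Write $\widehat A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$ and $\mathbf e_i=(\mathbf u_i,\mathbf v_i)/\sqrt2$. Then $\widehat G\mathbf e_i=\sigma_i\mathbf e_i$. With $\operatorname{sign}0=0$, we also have $\mathbf u_i^\top\operatorname{polar}(G')\mathbf v_i=\mathbf e_i^\top\operatorname{sign}(\widehat{G'})\mathbf e_i$.

Let $P$ be the spectral projection of $\widehat{G'}$ onto $(-\infty,0]$. Then $I-\operatorname{sign}(\widehat{G'})\preceq2P$, so the $i$th summand is at most
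$$2\sigma_i^2\|P\mathbf e_i\|^2\le2\|(\sigma_iI-\widehat{G'})\mathbf e_i\|^2=\|(G-G')\mathbf v_i\|^2+\|(G-G')^\top\mathbf u_i\|^2.$$
Sum over $i$ and use orthonormality. ∎

**Lemma 3.** *Let $h>0$ and $R\ge\sigma>0$. Let $y:[0,R]\to\mathbb R$ be $1$-Lipschitz with $y(0)=0$, and put*
$$\psi=\sigma y+\frac{y^2}{4\kappa}+\frac{\sigma^2}{16}(1-y'),\qquad w(u)=(u+h)^{\xi-2}.$$
*Then*
$$\xi(1-\xi)\int_0^R\psi w\,du\ \ge\ \frac\delta2\sigma^p-\sigma h^\xi.$$

*Proof.* Set $a=\sigma/30$, $b=2a+\kappa\sigma\le32\kappa a$ and $u_0=\max(a-h,0)$. Define
$$z(u)=\int_0^{\min(u,u_0)}(1-y')\,dv\ge0,\qquad \chi(x)=2\min(x,a)-\min(x,b).$$
Checking the three linear pieces shows that $\chi(x)=\max\{\min(x,2a-x),-\kappa\sigma\}$ for $x\ge0$.

The function $y+z$ has slope $1$ up to $u_0$ and slope at least $-1$ afterwards. Since $u_0+h\ge a$,
$$y(u)+z(u)\ge\min(u,2u_0-u)\ge\min\big(u+h,\,2a-(u+h)\big)-h.$$
Also $\sigma y+y^2/(4\kappa)\ge\sigma\max(y,-\kappa\sigma)$. Together these give
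$$\psi(u)\ge\sigma\big(\chi(u+h)-h\big)+\Big[\frac{\sigma^2}{16}(1-y'(u))-\sigma z(u)\Big]. \tag{5}$$

For $0\le v<u_0$, we have $\int_v^\infty w=(v+h)w(v)/(1-\xi)\le\sigma w(v)/24$. Fubini's theorem then yields
$$\int_0^Rzw\le\frac\sigma{24}\int_0^{u_0}(1-y')w.$$
So the bracket in (5) has a nonnegative integral against $w$.

Next, $\chi(x)\le x$ for all $x\ge0$, and $\chi(x)\le0$ for $x\ge R$. Therefore
$$\int_0^R\big(\chi(u+h)-h\big)w\,du\ge\int_0^\infty\chi(x)x^{\xi-2}dx-\frac{h^\xi}\xi-\frac{h^\xi}{1-\xi}=\frac{2a^\xi-b^\xi-h^\xi}{\xi(1-\xi)}.$$
The equality uses $\int_0^\infty\min(x,c)x^{\xi-2}dx=c^\xi/(\xi(1-\xi))$. Finally, $2a^\xi-b^\xi\ge\delta a^\xi\ge\delta\sigma^\xi/2$, because $30^\xi<2$. ∎

*Proof of Lemma 1.* Shift and rescale the loss, rescaling $\gamma$ with it, so that $\mathcal L^*=0$ and $\beta=1$. Write $f_t=\mathcal L(W_t)$ and $s_t=\sum_{k<t}\eta_k$. Averaging the strong convexity inequality with the standard lower bound for smooth convex functions (Nesterov, 2004, Theorem 2.1.5) gives
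$$\mathcal L(Y)-\mathcal L(X)\ge\langle\nabla\mathcal L(X),Y-X\rangle+\frac{\|Y-X\|^2}{4\kappa}+\frac{\|\nabla\mathcal L(Y)-\nabla\mathcal L(X)\|^2}4. \tag{6}$$
Smoothness and $\|O_k\|^2\le m$ give
$$\mathcal L(W_k-rO_k)\le f_k-r\|G_k\|_*+\tfrac12mr^2. \tag{7}$$

We prove by induction on $t<T$ that
$$f_t-r\|G_t\|_*+mr^2+\gamma(s_t+r)\le\tfrac54f_0\qquad\text{for all }r\in[0,\eta_t]. \tag{8}$$
By (7), the case $t=T-1$ and $r=\eta_{T-1}$ proves the lemma. The case $T=0$ is trivial.

Assume (8) at all earlier indices, and put $\Delta=\frac54f_0-f_t-\gamma s_t$. Then $\Delta\ge0$. This is immediate for $t=0$, and otherwise follows from (7) and (8) at $t-1$. If $G_t=0$, then $\eta_t=0$ and (8) holds. Otherwise, take a compact SVD $G_t=\sum_i\sigma_i\mathbf u_i\mathbf v_i^\top$.

**Step 1: comparison with each past time.** Interpolate the path by $W(s_k+r)=W_k-rO_k$ for $0\le r\le\eta_k$, and set $W(s)=W_0$ for $s<0$. The functions
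$$y_i(u)=\mathbf u_i^\top\big(W(s_t-u)-W_t\big)\mathbf v_i,\qquad u\ge0,$$
are $1$-Lipschitz and vanish at $0$. Let $\psi_i$ be the function in Lemma 3 for $(\sigma_i,y_i)$. We claim that, for almost every $u>0$,
$$\sum_i\psi_i(u)\le\Delta+\gamma u. \tag{9}$$
Put $Y=W(s_t-u)$. Then $\langle G_t,Y-W_t\rangle=\sum_i\sigma_iy_i(u)$ and $\|Y-W_t\|^2\ge\sum_iy_i(u)^2$.

First suppose that $s_t-u=s_k+r$ with $k<t$ and $0<r<\eta_k$. Then $y_i'(u)=\mathbf u_i^\top O_k\mathbf v_i$. Lemma 2 and $\|G_k-\nabla\mathcal L(Y)\|^2\le mr^2$ give
$$\sum_i\frac{\sigma_i^2}{16}(1-y_i')\le\frac18\|G_k-G_t\|^2\le\frac14\|\nabla\mathcal L(Y)-G_t\|^2+\frac14mr^2.$$
Using (6), then (7) and (8) at $k$, we obtain
$$\sum_i\psi_i\le\mathcal L(Y)+\tfrac14mr^2-f_t\le\tfrac54f_0-\gamma(s_t-u)-f_t=\Delta+\gamma u.$$

Now suppose that $u>s_t$. Then $Y=W_0$ and $y_i'=0$. Since $\|G_0\|^2\le2f_0$,
$$\sum_i\frac{\sigma_i^2}{16}\le\frac18\|G_t-G_0\|^2+\frac14f_0.$$
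By (6), $\sum_i\psi_i\le\frac54f_0-f_t=\Delta+\gamma s_t\le\Delta+\gamma u$. This proves (9).

**Step 2: averaging over the past.** Let $M=M_p(G_t)$. Apply Lemma 3 to each $i$ with $h=M$ and $R=\|G_t\|$, and use (9). Since $\int_0^Rw\le M^{\xi-1}/(1-\xi)$ and $\int_0^Ruw\le R^\xi/\xi$, we get
$$\frac\delta2mM^p-M^\xi\|G_t\|_*\le\Delta M^{\xi-1}+\gamma\|G_t\|^\xi.$$
As $p\le2$, we have $\|G_t\|^p\le mM^p$. The hypothesis on $\gamma$ thus gives both $\gamma\|G_t\|^\xi\le\frac\delta8mM^p$ and $\gamma\le\frac\delta8mM$. Consequently,
$$\Delta+M\|G_t\|_*\ge\frac{3\delta}8mM^2.$$
For $0\le r\le\eta_t\le\delta M/4$, it follows that
$$\Delta+r\|G_t\|_*\ge\frac rM\big(\Delta+M\|G_t\|_*\big)\ge\frac{3\delta}8mMr\ge mr^2+\gamma r.$$
This is (8). ∎

### A.3 Proofs of Theorems 2 and 5

Write $f_t=\mathcal L(W_t)-\mathcal L^*$ and assume $f_0>0$. Suppose that $f_t>f_0/2$ for all $t<T$. At those indices, PL gives $\|G_t\|\ge\Gamma:=\sqrt{\alpha f_0}$, and hence $\eta_t\ge cm^{-1/p}\Gamma/\beta$. Lemma 1 with $\gamma=\delta\Gamma/8$ yields
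$$T\cdot\frac{c\,\delta\,\alpha f_0}{8\beta m^{1/p}}\le\frac54f_0,$$
that is, $T\le T_0$. So the gap halves within $T_0$ iterations.

The method has no memory, so the argument can be restarted at each halving. By time $t$, at least $\lfloor t/T_0\rfloor$ halvings have occurred. Lemma 1 with $\gamma=0$ bounds any growth since the last one by the factor $\frac54$. This proves Theorem 5. Since it covers every $c\in(0,\delta/4]$, Theorem 2 follows. ∎

### A.4 Proof of Theorem 3

Define
$$\mathcal R(X,Y)=\alpha\|X\|^2+\beta^{-1}\|Y\|^2.$$

**Lemma 4.** *Let $\kappa\ge4$. Suppose that a sequence $(W_t,G_t,f_t)_{t\ge0}$ satisfies*
$$f_s-f_t-\langle G_t,W_s-W_t\rangle\ge\mathcal R(W_s-W_t,G_s-G_t)\qquad\text{for all }s,t. \tag{10}$$
*Then some $\mathcal L\in\mathcal F_{\alpha,\beta}$ has $\mathcal L(W_t)=f_t$ and $\nabla\mathcal L(W_t)=G_t$ for all $t$.*

*Proof.* Write $X=W_s-W_t$ and $Y=G_s-G_t$. Taylor et al. (2017, Theorem 4) prove that a finite family of triples is interpolated by a function in $\mathcal F_{\alpha,\beta}$ if and only if, for all pairs, the left side of (10) is at least
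$$\frac{\mathcal R(X,Y)-2\kappa^{-1}\langle X,Y\rangle}{2(1-\kappa^{-1})}.$$
Since $2\kappa^{-1}|\langle X,Y\rangle|\le\kappa^{-1/2}\mathcal R$, this quantity is at most $\mathcal R/(2(1-\kappa^{-1/2}))\le\mathcal R$. So every finite initial segment has an interpolant.

These interpolants have $\beta$-Lipschitz gradients, and they share a value and a gradient at $W_0$. By Arzelà–Ascoli, a subsequence converges locally uniformly together with its gradients. The limit lies in $\mathcal F_{\alpha,\beta}$ and interpolates the whole sequence. ∎

We first build periodic block-diagonal sequences $W_t,B_t,O_t$, for $t\in\mathbb Z$, with $O_t=\operatorname{polar}(B_t)$ and $W_{t+1}=W_t-O_t$. We put $G_t=(B_t-\mu B_{t-1})/(1-\mu)$. The aim is to make the *slack*
$$S_j=\langle G_0,W_0-W_j\rangle-\mathcal R(W_0-W_j,G_0-G_j)$$
positive for every $j$ that is not a multiple of the period. Slack is additive over blocks and over entries.

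**Step 1: one gear.** Set
$$K=\lceil\log_2\kappa\rceil\ge64,\qquad N=\Big\lfloor\frac\kappa{2^{20}K^7}\Big\rfloor\ge1,\qquad\beta=256K,\qquad\alpha=\frac\beta\kappa.$$
We use complex matrices for now, with inner product $\operatorname{Re}\operatorname{tr}(X^*Y)$. Let $\Pi$ be the $K\times K$ projection with all entries $1/K$, and let $\theta=K^{-2}$. For a sign $\varsigma\in\{\pm1\}$, define
$$O^\varsigma=e^{\mathrm i\varsigma/K}\Pi-(I-\Pi),\qquad A^\varsigma=e^{\mathrm i\varsigma/K}\Pi-\theta(I-\Pi).$$
The matrix $O^\varsigma$ is unitary, and $A^\varsigma=O^\varsigma(\Pi+\theta(I-\Pi))$. Thus $A^\varsigma$ has polar factor $O^\varsigma$ and singular values $1,\theta,\dots,\theta$. The entries of $O^\varsigma$ have modulus at most $1$, and those of $A^\varsigma$ have modulus at most $2/K$.

Put
$$a=\big(1-\tfrac1K\big)(1+\theta)\big(1+\cos\tfrac1K\big),\qquad J=\big(1-\tfrac1K\big)(1-\theta)\sin\tfrac1K,\qquad\tau=1+(K-1)\theta.$$
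Direct multiplication gives the first identity below. The second follows because the sum over all entries is $\operatorname{tr}((O^\varsigma)^*A^\varsigma)=\tau$:
$$\overline{O^\varsigma_{kl}}A^\varsigma_{kl}=\frac{a+\mathrm i\varsigma J}{K(K-1)}\quad(k\ne l),\qquad\sum_k\overline{O^\varsigma_{kk}}A^\varsigma_{kk}=\tau-a-\mathrm i\varsigma J. \tag{11}$$
We have $2-3/K\le a\le2$, $1\le\tau\le1+1/K$ and $J\ge1/(2K)$. Define
$$r=\frac a{a-\tau},\qquad Q=NK(K-1),\qquad\Lambda=\frac Qr.$$
Then $2\le r\le2/(1-4/K)\le3$, and so $NK^2/4\le\Lambda\le NK^2/2$. In particular,
$$\Lambda\ge4K,\qquad\frac\kappa{2^{23}K^5}\le\Lambda\le\frac\kappa{2^{21}K^5}. \tag{12}$$
Since $\log_2r\le1+8/K$ and $\log_2\Lambda\le K$,
$$\frac{\log_2\Lambda}{\log_2r}\ge\log_2\Lambda-8\ge\log_2\kappa-5\log_2K-31\ge\frac1{\bar p-1}.$$
Therefore
$$Q=r\Lambda\le\Lambda^{\bar p}. \tag{13}$$

**Step 2: the gear train.** Let $C_1=408K/(1-\mu)^2$ and $m_0=C_1Q$. Given $m\ge m_0$, let $D\ge1$ be the largest integer with $C_1Q^D\le m$. Let $H$ be the least power of two with
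$$H\ge\frac{100KQ^D}{(1-\mu)^2}.$$
For $0\le\ell\le D$, put $\lambda_\ell=\Lambda^{D-\ell}$ and choose
$$\omega_\ell\in\frac\pi H\mathbb Z\cap\Big[\frac1{2K\lambda_\ell},\frac1{K\lambda_\ell}\Big].$$
This is possible because the interval has length at least $1/(2KQ^D)\ge\pi/H$.

We now specify the blocks of $O_0$ and $B_0$, assign a *frequency* to each entry of each block, and mark some entries as *ports*.

- Level $0$ is a single $1\times1$ block, with $O$-entry $1$, $B$-entry $\lambda_0a/(K(K-1))$ and frequency $\omega_0$. Its entry is a port.
- For $1\le\ell\le D$, each port at level $\ell-1$ has $N$ child blocks at level $\ell$. Let $\nu$ be the port's frequency and $\varsigma=-\operatorname{sign}\nu$. Each child has $O$-block $O^\varsigma$ and $B$-block $\lambda_\ell A^\varsigma$. Its entry $(k,l)$ has frequency $\nu+(k-l)\omega_\ell$. Its off-diagonal entries are ports.

Induction on $\ell$, using $\Lambda\ge4K$, shows that every port at level $\ell$ has frequency
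$$\frac1{4K\lambda_\ell}\le|\nu|\le\frac1{\lambda_\ell}. \tag{14}$$

For an entry with $O$-value $o$, $B$-value $b$ and frequency $\nu$, define the corresponding entries of $O_t$, $B_t$ and $W_t$ to be
$$oe^{\mathrm i\nu t},\qquad be^{\mathrm i\nu t},\qquad we^{\mathrm i\nu t},\qquad\text{where }w=\frac o{1-e^{\mathrm i\nu}}.$$
Then $W_{t+1}=W_t-O_t$, and everything has period $2H$. In each block, advancing time multiplies on the left and right by diagonal unitary matrices. Hence $\operatorname{polar}(B_t)=O_t$, and the singular values of $B_t$ do not depend on $t$.

Level $\ell$ has $Q^\ell$ ports and at most $2Q^\ell$ entries. Each of these entries has $|b|\le2\lambda_\ell/K\le\lambda_\ell$, $|\nu|\le1/\lambda_\ell$ and $|w|\le2/|\nu|$. Since $Q^\ell\lambda_\ell=Q^Dr^{\ell-D}$ and $r\ge2$,
$$\#\{\text{entries}\}\le4Q^D,\qquad\sum_{\text{entries}}|b|\le4Q^D. \tag{15}$$

**Step 3: cancellation between levels.** We show that, for every integer $j$,
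$$\langle B_0,W_0-W_j\rangle-\alpha\|W_0-W_j\|^2-\frac2\beta\|B_0-B_j\|^2\ge-36Q^D. \tag{16}$$
A *junction* consists of a port at level $\ell-1$, where $1\le\ell\le D$, together with the $NK$ diagonal entries of its children. All entries of a junction have the same frequency $\nu$. The junctions and the level-$D$ ports partition the entries.

Fix a junction. Let $\varsigma'$ be the sign of the block containing its port, with $\varsigma'=0$ at level $0$. We have $\lambda_{\ell-1}/(K(K-1))=N\lambda_\ell/r$ and $a/r=a-\tau$. So by (11), the real parts cancel in the sum over the junction:
$$\sum\bar ob=N\lambda_\ell\Big(\frac{a+\mathrm i\varsigma'J}r+\tau-a-\mathrm i\varsigma J\Big)=\mathrm iy,\qquad y=N\lambda_\ell J\Big(\frac{\varsigma'}r-\varsigma\Big).$$
Here $y$ has the sign of $\nu$, and $|y|\ge N\lambda_\ell/(4K)$.

Put $d=|1-e^{\mathrm i\nu j}|^2$ and $q=\frac y4\cot\frac\nu2$. Using $(1-e^{\mathrm i\nu})^{-1}=\frac12+\frac{\mathrm i}2\cot\frac\nu2$, the junction's contribution to the inner product in (16) is
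$$\operatorname{Re}\Big(-\mathrm iy\,\frac{1-e^{\mathrm i\nu j}}{1-e^{\mathrm i\nu}}\Big)=qd-\frac y2\sin\nu j.$$
Since $\cot(x/2)\ge1/x$ on $(0,1]$, (14) gives $q\ge N\lambda_\ell\lambda_{\ell-1}/(16K)$. Summing over the junction, and using $\Lambda\le NK^2/2$ in the first line,
$$\sum|b|^2\le\frac{4\lambda_{\ell-1}^2}{K^2}+\frac{4N\lambda_\ell^2}K\le3N\lambda_\ell\lambda_{\ell-1}\le48Kq,$$
$$\sum|w|^2\le(NK+1)(8K\lambda_{\ell-1})^2\le2^{11}K^4\Lambda q.$$
By (12) and the choice of $\alpha$ and $\beta$, the junction's share of the two subtracted terms in (16) is
$$d\Big(\alpha\sum|w|^2+\frac2\beta\sum|b|^2\Big)\le\Big(\frac14+\frac38\Big)qd\le qd.$$
Each junction therefore contributes at least $-|y|/2\ge-\frac12\sum|b|$ to the left side of (16). By (15), all junctions together contribute at least $-2Q^D$.

Each of the $Q^D$ ports at level $D$ has $|b|\le2/K$ and $|w|\le8K$. It contributes at least
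$$-2|b||w|-4\alpha|w|^2-8|b|^2/\beta\ge-34.$$
This proves (16).

**Step 4: momentum and real matrices.** Write $G_t=B_t+\vartheta E_t$, where $\vartheta=\mu/(1-\mu)$ and $E_t=B_t-B_{t-1}$. An entry of $E_t$ has modulus $|b||1-e^{\mathrm i\nu}|\le1$. The product of this modulus with $|w|$ is $|b||o|\le|b|$. By (15),
$$|\langle E_0,W_0-W_j\rangle|\le8Q^D,\qquad\|E_0-E_j\|^2\le16Q^D.$$
Combine these bounds with (16) and with $\|G_0-G_j\|^2\le2\|B_0-B_j\|^2+2\vartheta^2\|E_0-E_j\|^2$. The gear train has slack at least
$$-(36+8\vartheta+\vartheta^2)Q^D\ge-\frac{36Q^D}{(1-\mu)^2}.$$

Now replace each complex entry $x+\mathrm iy$ by $\begin{pmatrix}x&-y\\y&x\end{pmatrix}$. This preserves products and adjoints, and hence polar factors. It repeats every singular value and doubles all inner products. The real gear train has side length at most $8Q^D$ and slack at least
$$-\frac{72Q^D}{(1-\mu)^2}>-\frac34H.$$

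**Step 5: a block with positive slack.** Let $g_0,\dots,g_{H-1}\in\{\pm1\}^H$ be the rows of a Sylvester–Hadamard matrix. Define $h_{2k}=(g_k,0)$ and $h_{2k+1}=(0,g_k)$, with indices modulo $2H$. These vectors form an orthogonal basis of $\mathbb R^{2H}$, and each has squared norm $H$. Add the block
$$W_t=\operatorname{diag}(h_t),\qquad O_t=\operatorname{diag}(h_t-h_{t+1}),\qquad B_t=(1-\mu)O_t.$$
The diagonal entries of $O_t$ are $\pm1$, so $O_t=\operatorname{polar}(B_t)$. In this block,
$$G_t=\operatorname{diag}\big((1+\mu)h_t-h_{t+1}-\mu h_{t-1}\big),\qquad\|G_t\|^2\le6H.$$
For $j\not\equiv0\pmod{2H}$, we have $\langle G_0,W_0-W_j\rangle\ge H$, $\|W_0-W_j\|^2=2H$ and $\|G_0-G_j\|^2\le24H$. The block's slack is thus at least $H(1-2\alpha-24/\beta)\ge\frac34H$.

The side length so far is at most $8Q^D+2H\le C_1Q^D\le m$. Fill it up to $m$ with scalar blocks
$$W_t=\tfrac12(-1)^t,\qquad O_t=(-1)^t,\qquad B_t=(1-\mu)(-1)^t.$$
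Each has slack $0$ for even $j$, and at least $1-\alpha-16/\beta>0$ for odd $j$. Finally, append $n-m$ zero columns. Now $B_t$ has rank $m$, and the total slack satisfies
$$S_j>0\qquad\text{for }j=1,\dots,2H-1. \tag{17}$$

Let $\sigma=\sigma(B_0)$. By (13) and the maximality of $D$,
$$\sigma_1\ge\lambda_1=\Lambda^{-2}\Lambda^{D+1}\ge\Lambda^{-2}(m/C_1)^{1/\bar p}.$$
This gives (4) with $C=256K\Lambda^2C_1$.

**Step 6: the loss.** Let $\mathcal V$ be the real linear space of matrices with the pattern above: real forms of complex gear blocks, a diagonal block whose diagonal is orthogonal to $\sum_th_t$, and the scalar blocks. Let $\mathcal U:\mathcal V\to\mathcal V$ multiply each gear entry by its $e^{\mathrm i\nu}$, act on the diagonal block by $h_t\mapsto h_{t+1}$, and negate the scalar blocks.

Then $O_0,B_0\in\mathcal V$, $O_t=\mathcal U^tO_0$ and $B_t=\mathcal U^tB_0$. The map $\mathcal U$ is an isometry with $\mathcal U^{2H}=I$ and no nonzero fixed vector. Hence $\sum_{j=0}^{2H-1}\mathcal U^j=0$, and $I-\rho\,\mathcal U$ is invertible for all $\rho\ge1$. Define
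$$X=(I-\rho\,\mathcal U)^{-1}O_0,\qquad Y=\frac{B_0-\mu\rho^{-1}B_{-1}}{1-\mu},$$
$$\widetilde W_t=\rho^t\mathcal U^tX,\qquad\widetilde G_t=\rho^t\mathcal U^tY,\qquad\widetilde B_t=\rho^tB_t,\qquad f_t=\tfrac12\rho^{2t}\langle X,Y\rangle.$$
These sequences satisfy the recursions (2) with $\eta_t=\rho^t$. It remains to verify (10). Put
$$S_j(\rho)=\langle Y,X-\mathcal U^jX\rangle-\mathcal R(X-\mathcal U^jX,\,Y-\mathcal U^jY).$$
At $\rho=1$, $\widetilde W_t$ has the same increments as $W_t$, and $\widetilde G_t=G_t$. So $S_j(1)=S_j$. By (17) and continuity, there is $\rho_0>1$ such that $S_j(\rho)>0$ for all $\rho\in[1,\rho_0]$ and $1\le j<2H$. Also $S_0(\rho)=0$, and $S_j(\rho)$ has period $2H$ in $j$. Averaging over one period gives
$$\langle X,Y\rangle-2\mathcal R(X,Y)>0. \tag{18}$$

Take any $s=t+j$ and write $x=\rho^j$. Every $Z\in\mathcal V$ satisfies
$$\|Z-x\,\mathcal U^jZ\|^2=(1-x)^2\|Z\|^2+x\|Z-\mathcal U^jZ\|^2.$$
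Using this identity, the left side of (10) minus its right side, for the triples $(\widetilde W_t,\widetilde G_t,f_t)$, equals
$$\rho^{2t}\Big[(1-x)^2\Big(\tfrac12\langle X,Y\rangle-\mathcal R(X,Y)\Big)+x\,S_j(\rho)\Big]\ge0.$$
Lemma 4 now supplies $\mathcal L\in\mathcal F_{\alpha,\beta}$ on which Muon, started from $(\widetilde W_0,\widetilde B_{-1})$, follows this trajectory. If $\rho=1$, the trajectory is periodic with nonzero steps. If $\rho>1$, then $\mathcal L(\widetilde W_t)=\rho^{2t}f_0$, and $f_0>0$ by (18). ∎

### A.5 Proofs of Theorems 4 and 6

**Theorem 4(i).** Take the cycle of Theorem 3 with $\mu=0$, and multiply its loss by $s>0$. The cycle is unchanged and still has unit steps. The smoothness constant becomes $s\beta$, and every gradient on the cycle has spectrum $s\sigma$. If $\phi(s\sigma)\ge s\beta$, then the multiplier $c=s\beta/\phi(s\sigma)\in(0,1]$ reproduces the cycle, contradicting stability. Hence, by (4),
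$$\phi(s\sigma)<s\beta\le Cm^{-1/\bar p}s\sigma_1.$$

**Theorem 4(ii).** Theorem 2 gives $p^*(\kappa)\ge1+1/(\log_2\kappa+5)$. Conversely, suppose that $cM_p$ is $\kappa$-stable for every $m$. For all $m\ge m_0$, part (i) gives
$$cm^{-1/p}\sigma_1\le cM_p(\sigma)\le Cm^{-1/\bar p}\sigma_1.$$
Letting $m\to\infty$ shows that $p\le\bar p$. ∎

**Theorem 6.** Take $m\ge m_0$ large enough that $Cm^{-1/\bar p}<1$. Suppose that $W_t=w_t\mathbf u\mathbf v^\top$, with unit vectors $\mathbf u,\mathbf v$ and $w_t>0$. Monotonicity and Theorem 4(i), with $s=\beta w_t/\sigma_1$, give
$$\eta_t=\frac{\phi(\beta w_t,0,\dots,0)}\beta\le\frac{\phi(s\sigma)}\beta\le Cm^{-1/\bar p}w_t.$$
Thus $W_{t+1}=w_{t+1}\mathbf u\mathbf v^\top$ with $w_{t+1}\ge(1-Cm^{-1/\bar p})w_t>0$. Induction completes the proof. ∎

## B Limitations

The results are worst-case statements for exact gradients and exact polar factors, and we report no experiments. The constants are large. Theorem 4 determines the critical exponent asymptotically in $\kappa$, and Theorem 5 improves numerically on the bound $\kappa m$ only for very large $m$. Gradient descent has a dimension-free rate on the same class, so these results do not show an advantage of Muon over it.

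The positive results are for $\mu=0$. For $\mu>0$, Theorem 3 chooses the initial buffer as well as the initial weights. We do not claim that its loss is quadratic or has Kronecker-factored curvature, and such structure may permit larger steps. Theorem 6 covers monotone stable rules and does not cover arbitrary schedules.
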